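# Minimax concave penalization, overcomplete designs, and Stein's harmonic prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax concave penalized estimator is a joint posterior mode under an improper hierarchical prior with independent coordinates. This paper determines what the rest of that posterior does when the number of predictors $p$ far exceeds the sample size $n$. The behavior is governed by one combination $c$ of $p$ and the two tuning parameters. For fixed $n$ and isotropic designs, the hierarchy acts on the mean vector $\mu$ as the prior $\|\mu\|^{c-n}$ when $c<n$, up to a Gaussian smoothing that can be tuned away. At $c=2$ this is Stein's harmonic prior. The maximum risk of the posterior mean tends to the minimax value if and only if $c\ge2$. For Gaussian designs with growing $n$, the posterior mean is a smoothed positive part James-Stein estimator. When $c>n$, a positive fraction of the coefficients is exponentially large in $p/n$, whatever the design and the data.

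**AMS 2000 subject classifications:** Primary 62C20, 62J07; secondary 62F15.

**Keywords and phrases:** Bessel kernel, improper prior, James-Stein estimator, minimax concave penalty, minimaxity, superharmonic prior.

## 1. Introduction

A prior distribution that is chosen for its mode also determines a posterior mean, and the two estimators need not resemble each other. Consider the linear model $Y\sim N_n(X\theta,I_n)$, where $X$ has columns $x_1,\dots,x_p$. Extending [15], Strawderman, Wells and Schifano [16] show that the minimax concave penalized (MCP) estimator of Zhang [20] is obtained by maximizing

$$
\exp\Big\{-\tfrac12\|y-X\theta\|^2-\sum_{j=1}^p\Big(\gamma_j|\theta_j|+\frac a2(\gamma_j-\lambda)^2\Big)\Big\}\tag{1.1}
$$

jointly over $\theta\in\mathbb R^p$ and $\gamma\in[0,\infty)^p$, with $a,\lambda>0$ fixed. Their construction is modeled on that of Takada [17], who represents the positive part James-Stein estimator as a joint mode. The prior in (1.1) is improper, and [16] verifies that the posterior exists when $X$ has full column rank. MCP, however, is mostly used when $p>n$.

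There is a structural difference between (1.1) and the priors of classical shrinkage theory. Takada's prior and the harmonic prior $\|\mu\|^{2-n}$ of Stein [14] pool information through one random scale shared by all coordinates. Coulson and Wells [4] use the same device for Bayesian neural networks: they show that fixed prior scales lead to a rule that is not minimax, and restore minimaxity with a hyperprior on the overall output variance. In (1.1), the pairs $(\theta_j,\gamma_j)$ are independent a priori and no random scale is shared.

Priors with many independent coordinates have been studied mainly in the proper case. Their limits are Gaussian or stable laws [10] and, more generally, Lévy processes [3, 11]. The prior in (1.1) lies outside this theory. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $M=(1-\Phi)/\phi$ be Mills ratio, and set

$$
\tau=\lambda\sqrt a,\qquad \omega=\tau\phi(\tau),\qquad f(u)=\tau\phi\{\tau(u-1)\}=\omega e^{\tau^2u-\tau^2u^2/2}.
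$$

After integrating out $\gamma_j=\lambda u$, each $\theta_j$ has prior density proportional to

$$
\pi(t)=\frac\lambda2\int_0^\infty e^{-\lambda u|t|}f(u)\,du=\frac{\lambda\phi(\tau)}2\,M\big(|t|/\sqrt a-\tau\big);\tag{1.2}
$$

compare [16, Eqn. (A.2)]. For large $\tau$, this density consists of a double exponential spike of mass about one and a tail $\omega/(2|t|)$ of infinite mass. The tail is that of the normal-Jeffreys prior [5].

In this article we ask what prior the hierarchy (1.1) places on $\mu=X\theta$ when $p\gg n$, and whether the posterior mean

$$
\delta(y)=E(X\theta\mid y)
$$

is a good estimator of $\mu$. Both answers depend on the limit $c$ of $p\omega$. We show that (i) for every design, the coefficients escape to infinity when $c>n$; (ii) for isotropic designs and $c<n$, the hierarchy generates the power priors $\|\mu\|^{c-n}$; (iii) $\delta$ is asymptotically minimax, uniformly over all of $\mathbb R^n$, exactly when $c\ge2$; and (iv) when $n$ also grows, $\delta$ becomes a smoothed version of the estimator from which Takada started. To our knowledge, neither the harmonic prior nor its minimaxity has previously been obtained from a sparsity prior with independent coordinates and nonrandom hyperparameters.

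## 2. Main results

### 2.1. The posterior for arbitrary designs

Write $\pi[-R,R]=\int_{-R}^R\pi(t)\,dt$ and $\log_+=\max(\log,0)$. The following result holds for all $n$ and $p$. It is proved in Appendix A.

**Theorem 2.1.** *Suppose $0<\|x_j\|\le D$ for all $j$. Then (1.1) is integrable for every $y$. For every $y$ and $R>0$,*

$$
E\big[\#\{j:|\theta_j|\le R\}\,\big|\,y\big]\le\frac{\operatorname{rank}(X)}{\omega}\cdot\frac{\pi[-R,R]}{(2\lambda/D)\,M(2\lambda/D)}.\tag{2.1}
$$

*Moreover, for $\tau\ge1$ we have $\pi[-R,R]\le A_\tau\{1+\omega\log_+(\lambda R)\}$, where $A_\tau$ depends only on $\tau$ and tends to one as $\tau\to\infty$.*

The posterior therefore exists however large $p$ may be, but it can be very far from sparse. Suppose that $\tau$, $\lambda/D$ and $p/n$ tend to infinity, that $\log\lambda=o(p/n)$, and that $p\omega/n\to\rho>1$. Since $xM(x)\to1$ as $x\to\infty$, (2.1) gives, for each $u>0$,

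$$
\sup_y\ \frac1pE\big[\#\{j:|\theta_j|\le e^{up/n}\}\,\big|\,y\big]\le\frac1\rho+u+o(1).\tag{2.2}
$$

A positive fraction of the coefficients is thus exponentially large in $p/n$, even when $y=0$. Theorem 2.5 below shows that the threshold $\rho=1$ is sharp.

### 2.2. The harmonic prior and minimaxity

In this section $n\ge3$ is fixed and $p\to\infty$. The design and the hyperparameters may depend on $p$, subject to two conditions.

**(A1)** The columns have unit length, and their empirical distribution $\sigma_p$ converges weakly to the uniform distribution $\sigma$ on the sphere.

**(A2)** $\tau\to\infty$, $\ p\omega\to c\in(0,\infty)$, $\ 2p/(n\lambda^2)\to v\in[0,\infty)$, and $\log\lambda=o(p)$.

Condition (A1) holds almost surely for normalized Gaussian columns, and it permits repeated or nearly collinear columns. Condition (A2) holds with $v=0$ if, for example,

$$
\lambda=p,\qquad a\lambda^2=2\log p+\log\log p-\log(\pi c^2).\tag{2.3}
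$$

For $c<n$, let $\Pi_{c,v}$ be the convolution of the measure $\|\mu\|^{c-n}d\mu$ with $N_n(0,vI)$. For $c\ge n$, let $\Pi_{c,v}$ be Lebesgue measure. Denote the generalized Bayes estimator under $\Pi_{c,v}$ by $\delta_{c,v}$.

**Theorem 2.2.** *Assume (A1) and (A2). For every $y$, the posterior distribution of $X\theta$ under (1.1) converges weakly to the posterior distribution of $\mu$ under $\Pi_{c,v}$, and $\delta(y)\to\delta_{c,v}(y)$.*

The proof is in Appendix B. When $v=0$, it shows that the Fourier transform of the induced prior behaves like $\exp\{-c\int\log|x'\xi|\,\sigma_p(dx)\}$. Functionals of this form describe the $\sigma$-finite "zero-stable" measure of Tsilevich, Vershik and Yor [19] and the norms that embed in $L_0$ [7].

Theorem 2.2 concerns fixed $y$ and says nothing about the maximum risk. For finite $p$, the induced prior has ridges along subspaces spanned by columns of $X$, and these dominate far from the origin. The next result, proved in Appendix C, accounts for all of them. Let $\mathcal R(\mu,\delta)=E_\mu\|\delta(Y)-\mu\|^2$, and recall that the minimax risk over $\mathbb R^n$ is $n$.

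**Theorem 2.3.** *Assume (A1) and (A2). Then $\mathcal R(\mu,\delta)\to\mathcal R(\mu,\delta_{c,v})$ for every $\mu$. Furthermore,*

$$
\lim_{p\to\infty}\ \sup_{\mu\in\mathbb R^n}\mathcal R(\mu,\delta)=n\quad\text{if }c\ge2,\qquad\qquad \liminf_{p\to\infty}\ \sup_{\mu\in\mathbb R^n}\mathcal R(\mu,\delta)>n\quad\text{if }c<2.
$$

The limit $\delta_{c,0}$ is still minimax for $c$ slightly below 2 [9], so the threshold in Theorem 2.3 cannot be read off from Theorem 2.2. It comes from the ridges of codimension two, across which any shrinkage must raise the maximum risk.

For $c<n$, the marginal density under $\Pi_{c,v}$ is of order $\|y\|^{c-n}$ at infinity. By the criterion of Brown [2], $\delta_{c,v}$ is then admissible if and only if $\int_1^\infty r^{1-c}dr=\infty$, that is, $c\le2$. For $c\ge n$ it is the inadmissible estimator $Y$. Hence $c=2$ is the only value for which $\delta$ is asymptotically minimax and has an admissible limit. With $c=2$ in (2.3), that limit is the Bayes rule for the harmonic prior, which dominates the James-Stein estimator [8].

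**Remark 2.4.** The joint mode behaves very differently. The MCP penalty at $t$ is at least $\min(\lambda|t|,\tau^2)/2$. With unit columns, moving from $0$ to $\theta$ lowers $\frac12\|y-X\theta\|^2$ by at most $\min(\|y\|^2/2,\ \|y\|\|\theta\|_1)$. The MCP estimate is therefore zero whenever $\|y\|<\min(\tau,\lambda/2)$. Under (A2), this eventually holds for every fixed $y$.

### 2.3. Extension to growing sample sizes

Spherical shrinkage does not require the columns to fill the sphere. It already appears when $p/n\to\infty$, however slowly. The proof of the following result is in Appendix D.

**Theorem 2.5.** *Let $n$, $p/n$ and $\tau$ tend to infinity, with*

$$
p\omega/n\to\rho\in(0,1),\qquad p/(n\lambda^2)\to0,\qquad \log\lambda=o(p/n).
$$

*Let $X$ have independent $N(0,1/n)$ entries, and let $y$ be nonrandom with $\|y\|^2/n\to Q\in[0,\infty)$. Define*

$$
\kappa=\frac{2(1-\rho)}{1+Q+\sqrt{(1-Q)^2+4\rho Q}},\tag{2.4}
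$$

*the unique root in $(0,1)$ of $(1-\kappa)(1-Q\kappa)=\rho$. Then, in probability,*

$$
n^{-1}\|\delta(y)-(1-\kappa)y\|^2\to0,
$$

*and the posterior distribution of $\|\theta\|^2/n$ concentrates at $\kappa^{-1}-1$.*

By conditioning, the result extends to random $Y$ independent of $X$. As $\rho\downarrow0$, the factor $1-\kappa$ tends to $(1-1/Q)_+$, which is the large $n$ form of the positive part James-Stein factor. Takada's estimator, whose representation as a mode motivated (1.1), thus reappears as a posterior mean under (1.1). As $\rho\uparrow1$, the shrinkage vanishes and $\kappa^{-1}-1$ diverges. For $\rho>1$, (2.2) applies, because $\max_j\|x_j\|=o_P(\lambda)$.

## 3. Discussion

It is suggested in [16] that treating $a$ and $\lambda$ as hyperparameters may lead to new ways of tuning them. For inference based on the whole posterior, the results above identify $p\lambda\sqrt a\,\phi(\lambda\sqrt a)$ as the quantity to control. It has two critical values, $2$ for the maximum risk and $n$ for the size of the coefficients. Between them, an isotropic design turns independent priors into Stein shrinkage with no asymptotic cost in maximum risk.

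The results have several limits. Minimaxity in Theorem 2.3 is asymptotic in $p$, and no rate is obtained. Theorem 2.5 requires the mean to be unrelated to the design, so it does not cover a nonzero signal that is sparse in the columns of $X$. The tuning (2.3) has a much larger $\lambda$ and a much smaller $a$ than is customary when only the mode is wanted. Anisotropic designs, grouped coefficients and unknown error variance remain to be studied.

## Appendix A: Proof of Theorem 2.1

Throughout the appendices, $C$ denotes a constant that may change from line to line. Unless indicated otherwise, $E$ and $P$ refer to the posterior given $y$.

Let $\phi_\psi$ be the $N(0,\psi)$ density. Writing the double exponential density in (1.2) as a normal mixture gives

$$
\pi(t)=\int_0^\infty\phi_\psi(t)\nu(\psi)\,d\psi,\qquad \nu(\psi)=\frac{\lambda^2}2\int_0^\infty ue^{-\lambda^2u^2\psi/2}f(u)\,du.\tag{A.1}
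$$

We also write $\nu$ for the measure with this density. Introduce the latent variances $\psi_1,\dots,\psi_p$ and put $\Sigma=I+\sum_j\psi_jx_jx_j'$. The marginal density $m(y)$ is the integral of the $N_n(0,\Sigma)$ density against $\nu^{\otimes p}$. Define

$$
K(t)=\int e^{-\psi t^2/2}d\nu=\int_0^\infty\frac{uf(u)}{u^2+t^2/\lambda^2}\,du .
$$

For fixed $a$ and $\lambda$ we have $K(t)\le C\{1+\log_+(1/|t|)\}$. By Hölder's inequality, $e^{-\|\xi\|^2/2}\prod_jK(x_j'\xi)$ is integrable when no column vanishes. Fourier inversion and Fubini's theorem then give

$$
m(y)=(2\pi)^{-n}\int\cos(\xi'y)\,e^{-\|\xi\|^2/2}\prod_{j=1}^pK(x_j'\xi)\,d\xi<\infty.\tag{A.2}
$$

We next remove one column at a time, using quantities familiar from sparse Bayesian learning [18]. Let $\Sigma_j=\Sigma-\psi_jx_jx_j'$ and

$$
s_j=x_j'\Sigma_j^{-1}x_j,\qquad z_j=\frac{x_j'\Sigma_j^{-1}y}{\sqrt{s_j}},\qquad \ell_j=\frac{\psi_js_j}{1+\psi_js_j}.
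$$

Here $s_j\le\|x_j\|^2$ and $z_j$ depend only on the other variances $\psi_{-j}$. By the Sherman-Morrison formula, $\ell_j=\psi_jx_j'\Sigma^{-1}x_j$, so

$$
\sum_j\ell_j=\operatorname{tr}(I-\Sigma^{-1})\le\operatorname{rank}(X).\tag{A.3}
$$

Drop the index $j$. Given $\psi_{-j}$, the posterior densities of $(\psi_j,\theta_j)$ and of $\psi_j$ are respectively

$$
\frac{\nu(\psi)\phi_\psi(t)\,e^{-st^2/2+z\sqrt s\,t}}{Z(z)}\qquad\text{and}\qquad\frac{\nu(\psi)(1-\ell)^{1/2}e^{\ell z^2/2}}{Z(z)},\tag{A.4}
$$

where $Z(z)$ is their common normalizing constant.

Relative to the case $z=0$, the law of $|\theta_j|$ is reweighted by the increasing function $\cosh(z\sqrt s\,t)$, and the law of $\ell$ by the nondecreasing function $e^{\ell z^2/2}$. Therefore

$$
P(|\theta_j|\le R\mid\psi_{-j})\le\frac{\pi[-R,R]}{Z(0)},\qquad E(\ell_j\mid\psi_{-j})\ge\frac{\int\ell(1-\ell)^{1/2}d\nu}{Z(0)}.
$$

Since $f\ge\omega$ on $[0,2]$, we have $\pi(t)\ge\omega(1-e^{-2\lambda|t|})/(2|t|)$. With $x=2\lambda/D$, it follows that

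$$
\int\ell(1-\ell)^{1/2}d\nu=\int st^2e^{-st^2/2}\pi(t)\,dt\ge\omega\int_0^\infty te^{-t^2/2}(1-e^{-xt})\,dt=\omega xM(x).
$$

Eliminating $Z(0)$, taking expectations and summing by (A.3) proves (2.1).

Finally, let $\tau\ge1$ and $u_0=\tau^{-3}$. Since $f$ is the $N(1,\tau^{-2})$ density,

$$
1\le f/\omega\le e^{1/\tau}\ \text{ on }[0,u_0],\qquad \int_{u_0}^\infty u^{-k}f(u)\,du\to1\quad(\tau\to\infty,\ k=1,3).\tag{A.5}
$$

Splitting $\pi[-R,R]=\int_0^\infty(1-e^{-\lambda uR})f(u)\,du/u$ at $u_0$ bounds it by $\int_{u_0}^\infty f(u)\,du/u+\omega e^{1/\tau}\{1+\log_+(\lambda R)\}$. This gives the last assertion. ∎

## Appendix B: Proof of Theorem 2.2

We first record the behavior of the mixing measure.

**Lemma B.1.** *Suppose $\tau\to\infty$, $1/(\omega\lambda^2)\to b\in[0,\infty)$ and $\omega\log\lambda\to0$. Then (i) $\nu[0,1]\to1$; (ii) $2\psi\nu(\psi)/\omega\to1$ uniformly on $[\psi_0,\infty)$, for each $\psi_0>0$; and (iii) on $[0,1]$, the measure $\omega^{-1}\psi\,d\nu$ converges weakly to $\frac12d\psi$ plus an atom of mass $2b$ at zero.*

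*Proof.* Split the integral defining $\nu$ at $u_0$ and use (A.5). The part $u<u_0$ equals $\{1+o(1)\}\,\omega(1-e^{-\lambda^2u_0^2\psi/2})/(2\psi)$, uniformly in $\psi$. Its mass on $[0,1]$ is $O(\omega\log\lambda)=o(1)$.

The part $u\ge u_0$ has total mass $1+o(1)$ and first moment $\{2+o(1)\}/\lambda^2$. Its density is at most $\tau e^{-\lambda^2u_0^2\psi/2}/(2\psi)$. Since $\lambda^2u_0^2\ge1/(C\omega\tau^6)$, this part contributes $o(\omega)$ both to $\sup_{\psi\ge\psi_0}\psi\nu(\psi)$ and to $\int_{\psi_0}^\infty\psi\,d\nu$. The three claims follow. ∎

Under (A2), the lemma applies with $2bc=nv$. For use in Appendix C, we prove the theorem under a weaker form of (A1):

**(A1′)** $n\ge2$, $0<\|x_j\|\le1$, and $\sigma_p$ converges weakly to a rotation invariant law $\sigma$ with no atom at zero.

In the conclusion, $v$ is then replaced by $\bar v=v\int\|x\|^2d\sigma$. Write $\hat x=x/\|x\|$. Weak convergence and a finite covering of the sphere show that for each $\eta>0$ there is $d\in(0,1)$ such that, for all large $p$,

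$$
\sigma_p\{x:|\hat x'e|\le d\}\le\eta\quad\text{for every unit vector }e.\tag{B.1}
$$

*Convergence of the integrand.* Let $H_p=p\log K$, so that $-tH_p'(t)=pt^2\int\psi e^{-\psi t^2/2}d\nu/K(t)$. By Lemma B.1, $-tH_p'(t)\to c+nvt^2$ uniformly on compact subsets of $(0,\infty)$. Also $K\ge1-o(1)$ uniformly on bounded sets. Hence, for any $c'>c$ and $t_0<\infty$, and all large $p$,

$$
0\le-tH_p'(t)\le c'+Ct^2,\qquad0<t\le t_0.
$$

Put $G_p(x,\xi)=H_p(x'\xi)-H_p(\|x\|)$. Then $G_p$ is bounded below for bounded $\xi$. Since $H_p$ decreases in $|t|$, we also have, for all $\xi$,

$$
G_p(x,\xi)\le C+c'\log_+(1/|\hat x'\xi|).\tag{B.2}
$$

Consequently, on any ball, $G_p(x,\cdot)$ is bounded in $L^1$ uniformly in $x$. It converges in $L^1$ to

$$
-c\log|\hat x'\xi|-\tfrac{nv}2\{(x'\xi)^2-\|x\|^2\},
$$

uniformly for $\|x\|$ bounded away from zero. The limit is a continuous $L^1$-valued function of $x\ne0$. Integrating against $\sigma_p$ and using the rotation invariance of $\sigma$, we obtain, locally in measure,

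$$
F_p(\xi):=\exp\Big\{-\tfrac12\|\xi\|^2+\int G_p(x,\xi)\,\sigma_p(dx)\Big\}\ \to\ F(\xi):=C_0\|\xi\|^{-c}e^{-(1+\bar v)\|\xi\|^2/2},
$$

for some $C_0>0$. By (A.2), $m(y)$ is proportional to $\int\cos(\xi'y)F_p(\xi)\,d\xi$.

*Uniform integrability.* By (B.2),

$$
F_p(\xi)\le Ce^{-\|\xi\|^2/2}\max(1,\|\xi\|^{-c'})\,W_p(\xi/\|\xi\|),\qquad W_p(e)=\exp\Big\{c'\int\log\frac1{|\hat x'e|}\,d\sigma_p\Big\}.
$$

Apply (B.1) with $\eta=1/(4c')$. The restriction of $\sigma_p/\eta$ to $\{|\hat x'e|\le d\}$ has mass at most one, so Jensen's inequality gives

$$
W_p(e)^2\le d^{-2c'}\Big\{1+\eta^{-1}\int|\hat x'e|^{-1/2}d\sigma_p\Big\}.
$$

Thus $W_p$ is bounded in $L^2$ of the sphere. It follows that $(1+\|\xi\|)|F_p-F|\to0$ in $L^1$ outside any neighborhood of the origin. If $c<n$, we may choose $c'<n$, and the convergence holds in $L^1(\mathbb R^n)$.

*Conclusion.* If $c<n$, then $m(y)/m(0)$ and its gradient converge to the normalized Fourier transform of $F$ and its gradient. We have $\|\xi\|^{-c}\propto\int_0^\infty e^{-\psi\|\xi\|^2/2}\psi^{c/2-1}d\psi$, and the corresponding mixture of $N_n(0,\psi I)$ densities is proportional to $\|\mu\|^{c-n}$. So this transform is proportional to the marginal density under $\Pi_{c,\bar v}$.

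If $c\ge n$, Fatou's lemma gives $\int F_p\to\infty$, so $F_p/\int F_p$ concentrates at the origin. Then $m(y)/m(0)\to1$ and $\nabla m(y)/m(0)\to0$.

In both cases the theorem follows from the identities

$$
\delta(y)=y+\nabla\log m(y),\qquad E\,e^{t'X\theta}=e^{t'y+\|t\|^2/2}\,\frac{m(y+t)}{m(y)}.\qquad∎
$$

## Appendix C: Proof of Theorem 2.3

We use the notation of Appendix A. All bounds below hold for large $p$, uniformly in $y$. Let $\varepsilon=y-X\theta$ and $r=\Sigma^{-1}y$. Given $\psi$, the posterior law of $\varepsilon$ is $N_n(r,I-\Sigma^{-1})$. The key lemma uses (A.3) to bound posterior expectations by prior ones.

**Lemma C.1.** *Assume (A1) and (A2). (i) For every measurable $F\ge0$,*

$$
E\sum_jF(\psi_j,\theta_j)\le\frac C\omega\iint F(\psi,t)(1+|t|)\phi_\psi(t)\,dt\,d\nu .
$$

*(ii) For $0<s_0\le1$, $\ E\big[\|r\|^4\,1\{\max_js_j\le s_0\}\big]\le Cs_0$.*

*Proof.* Let $J(z)=e^{z^2/2}/(1+|z|)$. Since $s\le1$, the inequality $\ell\ge1/2$ implies $\psi\ge1$, and there $\nu(\psi)\ge\omega/(4\psi)$ by Lemma B.1. Using $d\psi/\psi=d\ell/\{\ell(1-\ell)\}$ in (A.4),

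$$
E(\ell_j\mid\psi_{-j})\ge\frac{\omega}{4Z(z)}\int_{1/2}^1(1-\ell)^{-1/2}e^{\ell z^2/2}d\ell\ge\frac{\omega J(z)}{CZ(z)}.\tag{C.1}
$$

Next,

$$
e^{-st^2/2+z\sqrt s\,t}=J(z)(1+|z|)e^{-(z-\sqrt s\,t)^2/2}\le(2+|t|)J(z).
$$

Insert this in the first density in (A.4), apply (C.1), and sum by (A.3). This proves (i).

For (ii), note that $x_j'r=(1-\ell)\sqrt s\,z$. The functions $u^2e^{-u/2}$ and $u^{5/2}e^{-u/2}$ are bounded on $[0,\infty)$. Taking $u=(1-\ell)z^2$ gives $z^4(1-\ell)^{5/2}e^{\ell z^2/2}\le CJ(z)$. Also $s(1-\ell)\le\min(1,1/\psi)$, and the integral of this bound against $\nu$ is $O(1)$. Hence

$$
E\{(x_j'r)^4\mid\psi_{-j}\}\le\frac{CJ(z)}{Z(z)}\int s^2(1-\ell)^2d\nu\le\frac{Cs_j}\omega E(\ell_j\mid\psi_{-j}).
$$

Multiply by $1\{s_j\le s_0\}$, take expectations, and sum by (A.3). Claim (ii) follows because $\sum_j(x_j'r)^4\ge p\|r\|^4/C$ by (A1), and $p\omega\to c$. ∎

Taking $s_0=1$ gives

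$$
E\|r\|^4+E\|\varepsilon\|^4\le C.\tag{C.2}
$$

In particular, $\delta(y)-y=-E\varepsilon$ is uniformly bounded. Pointwise convergence of the risk follows from Theorem 2.2 by dominated convergence.

### C.1. The case $c\ge2$

By (C.2), the first two derivatives of $\log m$ are bounded. Stein's identity [14] therefore gives

$$
\mathcal R(\mu,\delta)=n+E_\mu\big\{2\Delta m/m-\|\nabla\log m\|^2\big\},
$$

where $\Delta$ is the Laplacian. Since the minimax risk is $n$, it suffices to show that

$$
\limsup_{p\to\infty}\ \sup_y\ \Delta m(y)/m(y)\le0.\tag{C.3}
$$

Observe that $\Delta m(y)/m(y)=EW$, where $W=\|\varepsilon\|^2-n$, and that $EW^2\le C$. We will set aside the large coefficients and show that the others generate a nearly superharmonic kernel.

*Step 1: a Bessel kernel.* Fix $T\ge1$. Let $\chi(t)$ be the expectation of $\exp\{-t^2/(2T^2V)\}$, where $V$ is chi-squared with $n$ degrees of freedom. Then $0\le1-\chi(t)\le t^2$, because $n\ge3$, and $\chi$ decays faster than any power of $|t|$. Lemma B.1 gives $\int\chi\pi\to1$ and $\int t^2\chi\pi=O(\omega)$.

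Let $q$ be the probability density proportional to $\chi\pi$, with characteristic function $\hat q$. By Lemma B.1 and the identity $\int_0^\infty\phi_\psi(t)\,d\psi/\psi=1/|t|$,

$$
p\{1-\hat q(u)\}\to\frac{nv}2u^2+c\int_0^\infty(1-\cos ut)\chi(t)\frac{dt}t .
$$

The convergence is locally uniform, since the left side has a bounded second derivative.

Put $u=x'\xi$, average over $x\sim\sigma$, and substitute $t=T\sqrt{2wV}$. Because $\sqrt V\,x\sim N_n(0,I)$, the last term becomes

$$
\frac c2\int_0^\infty\big(1-e^{-wT^2\|\xi\|^2}\big)e^{-w}\frac{dw}w=\frac c2\log(1+T^2\|\xi\|^2).
$$

For $A\subset\{1,\dots,p\}$, let $k_A$ be the density of the sum of a standard normal vector and $\sum_{j\in A}t_jx_j$, where the $t_j$ are independent with density $q$. Along any sequence of sets with $|A|/p\to1$, Fourier inversion shows that $k_A\to k$ and $\Delta k_A\to\Delta k$ uniformly. Here $k$ is the positive density with characteristic function

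$$
e^{-(1+v)\|\xi\|^2/2}(1+T^2\|\xi\|^2)^{-c/2}.
$$

The Fourier transform of $k-T^2\Delta k$ is the same expression with $c-2$ in place of $c$. For $c\ge2$, this is again the characteristic function of a normal scale mixture. Therefore $\Delta k\le k/T^2$.

A subsequence argument now shows that for each $N$ there is $\eta>0$ such that, for all large $p$,

$$
\Delta k_A(u)\le2T^{-2}k_A(u)\quad\text{whenever }\|u\|\le N\text{ and }|A^c|\le2\eta p.\tag{C.4}
$$

*Step 2: thinning the posterior.* Given $(\psi,\theta)$, form a random set $A$ by including each $j$ independently with probability $\chi(\theta_j)$. Let $U=y-\sum_{j\notin A}\theta_jx_j$. Given $A$ and $\theta_{A^c}$, the posterior density of $\theta_A$ is proportional to $\exp\{-\frac12\|U-\sum_A\theta_jx_j\|^2\}\prod_Aq(\theta_j)$. Hence

$$
E(W\mid A,\theta_{A^c})=\Delta k_A(U)/k_A(U).\tag{C.5}
$$

Let $B=\{j:\psi_j\le1\}$ and $S_B=\sum_{j\in B}\psi_j$. Given $(\psi,\theta)$, an index $j$ lies in the symmetric difference $A\triangle B$ with probability $1-\chi(\theta_j)$ if $\psi_j\le1$, and with probability $\chi(\theta_j)$ otherwise. Lemmas C.1(i) and B.1 give

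$$
ES_B+E\sum_{j\in A\triangle B}(1+|\theta_j|)\le\frac{C_T}\omega\Big(\int_0^1\psi\,d\nu+\int_1^\infty\psi^{-1/2}d\nu\Big)\le C_T.\tag{C.6}
$$

Given $\psi$, the vector $\sum_B\theta_jx_j$ is normal. Its mean $\sum_B\psi_jx_jx_j'r$ has norm at most $S_B\|r\|$, and its covariance has trace at most $S_B$. Moreover,

$$
\|U\|\le\|\varepsilon\|+\Big\|\sum_B\theta_jx_j\Big\|+\sum_{A\triangle B}|\theta_j|.
$$

By (C.2) and (C.6), $U$ is therefore tight for each fixed $T$, uniformly in $y$ and in large $p$.

*Step 3: many large variances.* Suppose $|B^c|>\eta p$, and apply (B.1) with $\eta/2$. Then $e'\Sigma_je\ge(\eta p/2-1)d^2$ for every $j$ and every unit vector $e$. Thus $\max_js_j\le C_\eta/p$, and Lemma C.1(ii) yields

$$
\sup_yE\big[\|r\|^2\,1\{|B^c|>\eta p\}\big]\to0.\tag{C.7}
$$

*Step 4: conclusion.* Let $\zeta$ be a Lipschitz function with values in $[0,1]$ that equals one on $[0,\eta]$ and zero on $[2\eta,\infty)$. Write $\zeta_A=\zeta(|A^c|/p)$ and $\zeta_B=\zeta(|B^c|/p)$. Then

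$$
EW=E[W\zeta_A]+E[W(1-\zeta_B)]+E[W(\zeta_B-\zeta_A)].
$$

By (C.4), (C.5) and the Cauchy-Schwarz inequality, the first term is at most $2T^{-2}+CP(\|U\|>N)^{1/2}$. Since $E(W\mid\psi)=\|r\|^2-\operatorname{tr}\Sigma^{-1}\le\|r\|^2$, the second term is at most $o(1)$ by (C.7). The third is $o(1)$ by (C.6) and the Cauchy-Schwarz inequality. Letting $p$, then $N$, then $T$ tend to infinity proves (C.3).

### C.2. The case $c<2$

Fix a large $p$. Let $\mathcal V$ be the span of $n-2$ linearly independent columns, and let $\mathcal J=\{j:x_j\in\mathcal V\}$. Decompose $z\in\mathbb R^n$ orthogonally as $z_{\mathcal V}+z_\perp$. The projections on $\mathcal V^\perp$ of the columns outside $\mathcal J$ form a two-dimensional design with no zero column. Let $m^\perp$ and $\delta^\perp$ be its marginal density and posterior mean. We claim that

$$
\sup_\mu\mathcal R(\mu,\delta)\ge n-2+\mathcal R(\mu_\perp,\delta^\perp)\qquad\text{for every }\mu_\perp\in\mathcal V^\perp.\tag{C.8}
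$$

Let $g$ be the measure on $\mathcal V$ induced by the prior through $\sum_{j\in\mathcal J}\theta_jx_j$, and write $g$ also for its density. Let $g_j$ be the corresponding measure with $j$ omitted. These measures are locally finite by Theorem 2.1, and they are mixtures of centered normal laws. Let $B_H$ be the centered ball of radius $H$ in $\mathcal V$. By Anderson's inequality [1], none of these measures gives more mass to a translate of $B_H$ than to $B_H$ itself.

The function $\pi$ has total variation $2\pi(0)$. So, for $j\in\mathcal J$ and any translate $B'$ of $B_H$,

$$
\int_{B'}|g(u+tx_j)-g(u)|\,du\le2\pi(0)|t|\,g_j(B_H).
$$

On the other hand,

$$
g(B_H)\ge\pi[-H/2,H/2]\,g_j(B_{H/2})\ge2^{-n}\pi[-H/2,H/2]\,g_j(B_H).
$$

Since $\pi$ has infinite mass and the columns in $\mathcal J$ span $\mathcal V$, it follows that for every $u'\in\mathcal V$,

$$
\frac1{g(B_H)}\int_{B_H}|g(u+u')-g(u)|\,du\to0\qquad(H\to\infty).\tag{C.9}
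$$

The left side of (C.9) never exceeds 2.

Let $m_1$ be the marginal density in $\mathbb R^n$ for the columns outside $\mathcal J$. For $u\in\mathcal V$,

$$
m(u+z)=\int_{\mathcal V}g(u+z_{\mathcal V}-u')\,m_1(u'+z_\perp)\,du',\qquad\int_{\mathcal V}m_1(u'+z_\perp)\,du'=m^\perp(z_\perp)<\infty.
$$

Draw $u$ from the normalized restriction of $g$ to $B_H$. By (C.9) and dominated convergence, $m(u+z)/g(u)\to m^\perp(z_\perp)$ in mean as $H\to\infty$, for each $z$. A diagonal argument gives points $u_k\in\mathcal V$ such that

$$
m(u_k+z)/m(u_k)\to m^\perp(z_\perp)/m^\perp(0)
$$

on a countable dense set of $z$.

The logarithms of these functions become convex when $\|z\|^2/2$ is added. Their gradients therefore converge everywhere [12, Thms. 10.8 and 25.7]. This means that $\delta(u_k+z)-u_k\to z_{\mathcal V}+\delta^\perp(z_\perp)$ for every $z$. Fatou's lemma at the means $u_k+\mu_\perp$ proves (C.8).

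Now let $p\to\infty$, identifying $\mathcal V^\perp$ isometrically with $\mathbb R^2$. By (B.1), $|\mathcal J|/p\to0$. By (A1) and compactness of the orthogonal group, the projected designs satisfy (A1′). Appendix B then shows that $\delta^\perp$ converges pointwise to a two-dimensional estimator $\delta^*$ of the form $\delta_{c,\bar v}$.

Because $c<2$, the marginal density defining $\delta^*$ is not constant, so $\delta^*$ differs from the identity on an open set. The identity is admissible in dimension two [13] and the loss is strictly convex. Hence $\mathcal R(\mu_\perp,\delta^*)>2$ for some $\mu_\perp$. A second application of Fatou's lemma, now in (C.8), completes the proof. ∎

## Appendix D: Proof of Theorem 2.5

Lemma B.1 applies with $b=0$. Write $S=\|\theta\|^2/n$, $s_*=\kappa^{-1}-1$ and $L(\theta)=e^{-\|y-X\theta\|^2/2}$, and let $E_X$ denote expectation over the design. Below, $\eta>0$ is small and fixed, and each estimate holds for all large $n$. Constants in $O(\cdot)$ terms do not depend on $\eta$.

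*Step 1: the first moment.* For $\beta>0$, let

$$
\mathcal Z(\beta)=\int e^{-\beta t^2}\pi(t)\,dt=\int(1+2\beta\psi)^{-1/2}d\nu .
$$

By Lemma B.1, $-\beta\mathcal Z'(\beta)=\omega\{\frac12+o(1)\}$ and $\mathcal Z(\beta)\ge1-o(1)$, uniformly for bounded $\beta$. Also $\mathcal Z\to1$ uniformly on compact subsets of $(0,\infty)$. Hence

$$
p\log\{\mathcal Z(\beta)/\mathcal Z(1)\}=\{\rho+o(1)\}\tfrac n2\log(1/\beta)
$$

for each $\beta$, and the inequality "$\le$" holds uniformly for $\beta\le1$.

Let $\Pi$ be the product prior divided by $\mathcal Z(1)^p$. Let $P_\beta$ be the product probability measure whose coordinates have density $e^{-\beta t^2}\pi(t)/\mathcal Z(\beta)$. Then

$$
d\Pi=e^{n\beta S}\{\mathcal Z(\beta)/\mathcal Z(1)\}^p\,dP_\beta.\tag{D.1}
$$

Taking $\beta=\rho/(2s)$ gives

$$
\Pi(S\le s)\le e^{n\{h_0(s)+o(1)\}},\qquad h_0(s)=\tfrac\rho2\{1+\log(2s/\rho)\}.
$$

For fixed $\rho'\in(\rho,1)$, it also gives $\Pi(S\le s)\le C^ns^{\rho'n/2}$ uniformly in $s\ge1$.

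Since $X\theta\sim N_n(0,SI)$, we have, uniformly in $\theta$,

$$
E_XL=e^{n\{h_1(S)+o(1)\}},\qquad h_1(s)=-\tfrac12\log(1+s)-\frac Q{2(1+s)}.
$$

Let $h=h_0+h_1$. With $k=1/(1+s)$, we find $2sh'(s)=\rho-(1-k)(1-Qk)$. Thus $s_*$ is the unique maximizer of $h$, and $h$ tends to $-\infty$ at zero and at infinity. Cover a bounded range of $S$ by short intervals and the remainder by dyadic intervals. This shows that $\{|S-s_*|>\eta\}$ contributes at most $e^{n\{h(s_*)-c_\eta\}}$ to $E_X\int L\,d\Pi$, for some $c_\eta>0$.

*Step 2: removing large coordinates.* From now on, $\beta=\rho/(2s_*)$. Define

$$
S_+=\frac1n\sum_j\theta_j^2\,1\{\theta_j^2>\tau\},\qquad\Theta=\{|S-s_*|\le\eta,\ S_+\le\eta\}.
$$

We have $\int_{t^2>\tau}e^{-\beta t^2/2}\pi(t)\,dt=O(\omega/\tau)$. So the expectation of $e^{n\beta S_+/2}$ under $P_\beta$ is $e^{o(n)}$, and $P_\beta(S_+>\eta)\le e^{-n\beta\eta/3}$. Under $P_\beta$, the variable $S$ has mean $s_*+o(1)$ and variance $O(1/n)$. Hence $P_\beta(\Theta)\to1$.

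On $\{|S-s_*|\le\eta'\}$, (D.1) gives $(E_XL)\,d\Pi=e^{n\{h(s_*)+O(\eta')\}}dP_\beta$. Choosing $\eta'$ much smaller than $\eta$ and applying Step 1 with $\eta'$, we obtain, for a new $c_\eta>0$,

$$
E_X\int_{\Theta^c}L\,d\Pi\le e^{n\{h(s_*)-c_\eta\}}.\tag{D.2}
$$

*Step 3: pairs.* Let $\theta$ and $\tilde\theta$ be independent under $P_\beta$. The variables $\theta_j\tilde\theta_j1\{\theta_j^2\le\tau,\ \tilde\theta_j^2\le\tau\}$ are independent, symmetric and bounded by $\tau$, with variance $O(\omega^2)$. For each fixed $t$, the moment generating function of their sum is at most $\exp(Cp\omega^2t^2e^{|t|\tau})=e^{o(n)}$. The sum therefore exceeds $\eta n$ in absolute value with probability smaller than every exponential in $n$.

On $\Theta^2$, the remaining terms of $\theta'\tilde\theta$ total $O(n\sqrt\eta)$, by the Cauchy-Schwarz inequality. So, outside a superexponentially small set of *exceptional* pairs in $\Theta^2$, the Gram matrix $\Gamma$ of $(\theta,\tilde\theta)/\sqrt n$ equals $s_*I_2+O(\sqrt\eta)$.

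The rows of $(X\theta,X\tilde\theta)$ are independent $N_2(0,\Gamma)$ vectors. For a nonexceptional pair, with $\tilde L=L(\tilde\theta)$, it follows that

$$
E_X(L\tilde L)=e^{n\{2h_1(s_*)+O(\sqrt\eta)\}}.\tag{D.3}
$$

When the law of $X$ is reweighted by $L\tilde L$, the rows remain independent and normal. Row $i$ then has covariance $\Gamma(I+\Gamma)^{-1}=(1-\kappa)I_2+O(\sqrt\eta)$ and mean $y_i\Gamma(I+\Gamma)^{-1}(1,1)'$.

Put $D=X\theta-(1-\kappa)y$ and define $\tilde D$ likewise. Under the reweighted law, $D'\tilde D$ has mean $O(n\sqrt\eta)$. Its centered log moment generating function at $t$ is at most $Cnt^2$ for $|t|\le1/C$. Hence, for each $\epsilon>0$, there is $b_\epsilon>0$ not depending on $\eta$ such that, for all small $\eta$,

$$
E_X\big[|D'\tilde D|\,1\{|D'\tilde D|>\epsilon n\}L\tilde L\big]\le e^{-b_\epsilon n}E_X(L\tilde L).\tag{D.4}
$$

*Step 4: the normalizing constant.* We combine a second moment bound with concentration, a device due to Frieze [6]. Let $I_\eta=\int L\,dP_\beta(\cdot\mid\Theta)$. By (D.3), the bound $L\le1$ for exceptional pairs, and the Paley-Zygmund inequality,

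$$
I_\eta\ge e^{n\{h_1(s_*)-C\eta\}}\quad\text{with probability at least }e^{-Cn\sqrt\eta}.
$$

Let $\Psi=(-2\log I_\eta)^{1/2}$, and let $\langle\cdot\rangle$ denote the average under $L\,dP_\beta(\cdot\mid\Theta)/I_\eta$. Since $1/I_\eta=\langle1/L\rangle$, Jensen's inequality gives $\langle\|y-X\theta\|^2\rangle\le\Psi^2$. The gradient of $\Psi^2/2$ with respect to the standard normal matrix $\sqrt nX$ is $-\langle(y-X\theta)\theta'\rangle/\sqrt n$. Its Frobenius norm is at most $(s_*+\eta)^{1/2}\Psi$, so $\Psi$ is Lipschitz with a bounded constant.

Gaussian concentration first bounds the median of $\Psi$ by $\sqrt n\,[\{-2h_1(s_*)\}^{1/2}+C\eta^{1/4}]$. It then shows that $I_\eta\ge e^{n\{h_1(s_*)-C\eta^{1/4}\}}$ with probability tending to one. Since $\eta$ is arbitrary, (D.1) gives

$$
\int L\,d\Pi\ge e^{n\{h(s_*)-o_P(1)\}}.\tag{D.5}
$$

*Step 5: conclusion.* By (D.2), (D.5) and Markov's inequality, the posterior probability of $\Theta^c$ tends to zero. This proves the assertion about $\|\theta\|^2/n$.

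Finally, $\delta(y)-(1-\kappa)y=\int DL\,d\Pi\big/\int L\,d\Pi$. For every $\theta$ we have $E_X(\|D\|L)\le C\sqrt n\,E_XL$, so the contribution of $\Theta^c$ tends to zero in the same way. The squared norm of the contribution of $\Theta$ is at most

$$
\epsilon n+\Big(\int L\,d\Pi\Big)^{-2}\iint_{\Theta^2}|D'\tilde D|\,1\{|D'\tilde D|>\epsilon n\}\,L\tilde L\,d\Pi\,d\Pi .
$$

Exceptional pairs are negligible here, because $\|D\|L\le C\sqrt n$ and $d\Pi\le e^{Cn}dP_\beta$ on $\Theta$. By (D.1), (D.3) and (D.4), the double integral has expectation at most $e^{n\{2h(s_*)+O(\sqrt\eta)-b_\epsilon\}}$. For small $\eta$, (D.5) shows that the second term tends to zero in probability. As $\epsilon$ is arbitrary, the proof is complete. ∎

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

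[2] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[3] Caron, F. and Doucet, A. (2008). Sparse Bayesian nonparametric regression. In *Proc. 25th Int. Conf. Machine Learning* 88–95.

[4] Coulson, D. A. and Wells, M. T. (2026). Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673.

[5] Figueiredo, M. A. T. (2003). Adaptive sparseness for supervised learning. *IEEE Trans. Pattern Anal. Mach. Intell.* **25** 1150–1159.

[6] Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81** 171–175.

[7] Kalton, N. J., Koldobsky, A., Yaskin, V. and Yaskina, M. (2007). The geometry of $L_0$. *Canad. J. Math.* **59** 1029–1049.

[8] Kubokawa, T. (1991). An approach to improving the James-Stein estimator. *J. Multivariate Anal.* **36** 121–126.

[9] Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

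[10] Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer, New York.

[11] Polson, N. G. and Scott, J. G. (2012). Local shrinkage rules, Lévy processes and regularized regression. *J. R. Statist. Soc. B* **74** 287–311.

[12] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[13] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

[14] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[15] Strawderman, R. L. and Wells, M. T. (2012). On hierarchical prior specifications and penalized likelihood. *IMS Collections* **8** 154–180.

[16] Strawderman, R. L., Wells, M. T. and Schifano, E. D. (2013). Hierarchical Bayes, maximum a posteriori estimators, and minimax concave penalized likelihood estimation. *Electron. J. Stat.* **7** 973–990.

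[17] Takada, Y. (1979). Stein's positive part estimator and Bayes estimator. *Ann. Inst. Statist. Math.* **31** 177–183.

[18] Tipping, M. E. and Faul, A. C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. In *Proc. Ninth Int. Workshop on Artificial Intelligence and Statistics*.

[19] Tsilevich, N., Vershik, A. and Yor, M. (2000). Distinguished properties of the gamma process, and related topics. arXiv:math/0005287.

[20] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.
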